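\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\EV}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}

\title{\textbf{\Large On the Quasi-Stationary Distribution of the\\ L\'evy-Driven Shiryaev--Roberts Process}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract:} Let $R_t^r=e^{\xi_t}(r+\int_0^te^{-\xi_u}du)$ be stopped upon reaching a threshold $A$, where $\xi$ is a non-monotone L\'evy process drifting to $-\infty$. Polunchenko (2017a) found the quasi-stationary distribution $Q_A$ of this process when $\xi$ is the log-likelihood ratio of Brownian motion. We represent $Q_A$ exactly for every such $\xi$, as an exponential moment of a first-passage time. All thresholds are covered, except for degenerate low ones that arise when $\xi$ is a subordinator minus a drift. If all jumps of $\xi$ have the same sign, we obtain explicit Mellin--Barnes formulae for $Q_A$ and an explicit equation for the dominant eigenvalue. If $\xi$ has no negative jumps and is not a compound Poisson process with drift, we prove that $Q_A$ is unimodal. Finally, for any L\'evy log-likelihood ratio with a finite mean, we construct large-$A$ approximations of $Q_A$ of every order and find the exact asymptotics of their uniform errors.

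\medskip
\noindent\textbf{Keywords:} Shiryaev--Roberts procedure; Quasi-stationary distribution; Quickest change-point detection; L\'evy processes; Siegmund duality; Mellin transform.}

\section{Introduction}

In quickest change-point detection one watches a random process and tries to raise an alarm soon after its law has changed, while keeping false alarms rare. Suppose the observations form a L\'evy process before and after the change, the two laws being distinct and locally equivalent. Under the pre-change law, the log-likelihood ratio $(\xi_t)_{t\ge0}$ is then a nonzero L\'evy process such that
\begin{equation}\label{eq:LLR}
\EV[e^{\xi_1}]=1;
\end{equation}
see Sato (1999, Section 33). The Generalized Shiryaev--Roberts (GSR) procedure of Shiryaev (1963), Roberts (1966) and Moustakides et al.\ (2011) uses the statistic and the stopping time
\[
R_t^r\triangleq e^{\xi_t}\Bigl(r+\int_0^te^{-\xi_u}du\Bigr),\qquad T_A\triangleq\inf\{t\ge0\colon R_t^r\ge A\},\qquad 0\le r<A.
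\]
Pollak's (1985) nearly minimax variant draws the headstart $r$ from the quasi-stationary distribution
\[
Q_A(x)\triangleq\lim_{t\to\infty}\Pr(R_t^r\le x\mid T_A>t).
\]
The time to false alarm then becomes exponential, with a rate $\lambda_A>0$ that is the negative of the dominant eigenvalue of the killed generator. One needs $Q_A$ to run this procedure, and $\lambda_A$ to calibrate it.

For a drift $\mu\neq0$ appearing in Brownian motion, i.e., for $\xi_t=\mu B_t-\mu^2t/2$, Polunchenko (2017a, Theorem 3.1) proved that
\begin{equation}\label{eq:Pol}
Q_A(x)=\frac{e^{-1/(\mu^2x)}\,W_{0,\beta}\bigl(2/(\mu^2x)\bigr)}{e^{-1/(\mu^2A)}\,W_{0,\beta}\bigl(2/(\mu^2A)\bigr)},\quad 0<x\le A,\qquad \beta=\frac12\sqrt{1-\frac{8\lambda_A}{\mu^2}},
\end{equation}
where $W$ is the Whittaker function and $\lambda_A$ is the smallest positive root of $W_{1,\beta}(2/(\mu^2A))=0$. The same paper gives the moments, unimodality, and large-$A$ approximations of orders one to three, whose uniform accuracy is assessed numerically. These results led to the near-minimaxity theorem of Polunchenko (2017b), and to the moment formulae of Polunchenko and Pepelyshev (2018) and Li et al.\ (2019). Li and Polunchenko (2020) showed that $Q_A$ is within $O(\log A/A)$ of the stationary distribution, and Banerjee and Polunchenko (2023) added two-sided bounds on the density and the cdf. All of this work is confined to Brownian motion. It rests on a second-order differential equation, which becomes nonlocal once $\xi$ can jump. For Markov processes with one-sided jumps that cannot jump over the killing boundary, Noba and Yamato (2023) and Yamato (2024) describe quasi-stationary distributions through scale functions defined by excursion theory. To our knowledge, these functions have not been evaluated for the GSR statistic with jumps.

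This paper removes the Brownian assumption. Our standing assumption is that
\begin{equation}\label{eq:H}
\xi\text{ is a L\'evy process},\quad \xi_t\to-\infty\text{ a.s.},\quad\text{and }-\xi\text{ is not a subordinator}.
\end{equation}
Every nonzero L\'evy process satisfying \eqref{eq:LLR} meets it. If $\xi_t=\zeta_t-ct$ with $\zeta$ a driftless subordinator, put $\ell\triangleq1/c$; otherwise put $\ell\triangleq0$. With $\Pi$ the L\'evy measure of $\xi$, call a threshold $A>\ell$ \emph{admissible} if $\ell=0$ or $\Pi\bigl((0,\log(A/\ell))\bigr)>0$. This excludes only thresholds so low that every jump from level $\ell>0$ sets off the alarm. For admissible $A$ we obtain the following.
\begin{enumerate}
\item For every $\xi$, an exact representation of $Q_A$ and an equation for $\lambda_A$ (Theorem~\ref{thm:general}).
\item For $\xi$ with no negative jumps, and for $\xi$ with no positive jumps, explicit formulae in terms of the Laplace exponent (Theorems~\ref{thm:P} and~\ref{thm:N}). They contain \eqref{eq:Pol}, and cover, e.g., both an increase and a decrease of a Poisson rate.
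\item Unimodality, if $\xi$ has no negative jumps and is not a compound Poisson process with drift (Theorem~\ref{thm:unimodal}).
\item Under \eqref{eq:LLR} with $K\triangleq-\EV[\xi_1]<\infty$, for each $n\ge0$, an approximation of $Q_A$ whose uniform error is asymptotic to $(\lambda_A\log A/K)^{n+1}/(n+1)!$, where $\lambda_A=O(1/A)$ (Theorem~\ref{thm:asym}). As far as we know, this all-order result is new even for Brownian motion.
\end{enumerate}

Section~2 introduces the tools. Section~3 contains the results, and Section~4 concludes. Two lemmas are proved in the appendices.

\section{Preliminaries}

We drop the subscript $A$ from $Q_A$, $\lambda_A$ and $T_A$ when possible, and use one symbol for a law and its cdf. Subscripts on $\Pr$ and $\EV$ indicate the headstart or its law, and $S_r(t)\triangleq\Pr_r(T>t)$. Since $R_t^r$ increases with $r$, the function $S_r(t)$ is nonincreasing in $r$. Put $I_t\triangleq\int_0^te^{\xi_u}du$. Under \eqref{eq:H} we have $I_\infty<\infty$ a.s.\ (Bertoin and Yor, 2005, Theorem 1). Its cdf $H$ is the stationary distribution of the GSR statistic.

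Our first tool is an explicit form of Siegmund's (1976) duality. For $x\in\R$ define
\begin{gather*}
V_t\triangleq Ae^{\xi_t}+I_t,\qquad Y_t^x\triangleq e^{-\xi_t}(x-I_t),\qquad \bar Y_t^x\triangleq e^{-\xi_t}\Bigl(x\wedge\inf_{u\le t}V_u-I_t\Bigr),\\
\tau_x\triangleq\inf\{t\ge0\colon V_t\le x\}=\inf\{t\ge0\colon Y_t^x\ge A\},\qquad u_z(x)\triangleq\EV[e^{z\tau_x};\tau_x<\infty].
\end{gather*}
If primes refer to the process $\xi_{t+\cdot}-\xi_t$, then $I_{t+u}=I_t+e^{\xi_t}I'_u$ and $V_{t+u}=I_t+e^{\xi_t}V'_u$. Hence $Y$ and $\bar Y$ are time-homogeneous Markov processes. They agree before $\tau_x$, and $\bar Y^x_{\tau_x}=A$. Once $Y$ is nonpositive it stays so. Since $V_t\to I_\infty$, we also have
\begin{equation}\label{eq:finite}
\tau_x<\infty\quad\text{on the event }\{I_\infty<x\}.
\end{equation}

\begin{lemma}\label{lem:dual}
The variable $R_t^r$ has the law of $re^{\xi_t}+I_t$. For $r\in[0,A)$, $x\in\R$ and $t\ge0$,
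\[
\Pr_r(R_t<x,\,T>t)=\Pr(\bar Y_t^x>r).
\]
\end{lemma}
\begin{proof}
By quasi-left-continuity of $\xi$, we have $T_B\uparrow T_A$ a.s.\ as $B\uparrow A$. So $\{T>t\}=\{\sup_{u\le t}R_u<A\}$ a.s. The reversed process $\hat\xi_u\triangleq\xi_t-\xi_{(t-u)-}$, $u\le t$, has the law of $\xi$. In terms of it, a.s.,
\[
R_t=re^{\hat\xi_t}+\hat I_t\qquad\text{and}\qquad R_{(t-u)-}-A=e^{-\hat\xi_u}(R_t-\hat V_u).
\]
The event in question is therefore $\{re^{\hat\xi_t}+\hat I_t<x\wedge\inf_{u\le t}\hat V_u\}$, up to a null set.
\end{proof}

The next lemma settles existence and is proved in Appendix~A.

\begin{lemma}\label{lem:exist}
The cdf $H$ is continuous, and positive on $(\ell,\infty)$. If $A$ is admissible, then:
\begin{enumerate}
\item[(a)] there is a unique quasi-stationary distribution $Q$, and $\Pr_r(R_t\in\cdot\mid T>t)\to Q$ in total variation, exponentially fast and uniformly in $r\in[0,A)$;
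\item[(b)] the cdf $Q$ is continuous, and $Q(\ell)=0$;
\item[(c)] $\Pr_Q(T>t)=e^{-\lambda t}$ with $0<\lambda<\infty$, and $e^{-\lambda t}\le S_0(t)\le Ce^{-\lambda t}$ for a constant $C$, so that $\lambda_A$ is nonincreasing in $A$;
\item[(d)] $\lambda<\Pi(\R)$ if $\ell>0$.
\end{enumerate}
\end{lemma}

Our last tool is a special function for one-sided jumps. For $\Re s\ge0$ define $\kappa$ by
\begin{align*}
\text{Case (P), no negative jumps:}&\qquad \EV[e^{-s\xi_t}]=e^{t\kappa(s)};\\
\text{Case (N), no positive jumps:}&\qquad \EV[e^{s\xi_t}]=e^{t\kappa(s)}.
\end{align*}
In either case $\kappa$ is strictly convex on $[0,\infty)$, and $c\triangleq\lim_{s\to\infty}\kappa(s)/s\in(0,\infty]$ is finite exactly when $\xi$ has bounded variation. In Case (P), $c=1/\ell$. For $z\in\mathbb{C}$ let $\sigma_z\triangleq\min\{s\ge1\colon\kappa(s)\ge|z|\}$, pick $\sigma>\sigma_z$, and set
\begin{equation}\label{eq:G}
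\phi_z(s)\triangleq\frac{\kappa(s)+z}{s},\qquad G_z(s)\triangleq\lim_{n\to\infty}\phi_z(\sigma+n)^{s-\sigma}\prod_{k=0}^{n-1}\frac{\phi_z(\sigma+k)}{\phi_z(s+k)},\quad\Re s>\sigma_z.
\end{equation}
This is a generalized gamma function of the type studied by Webster (1997) and by Patie and Savov (2018). The latter treat Bernstein functions, which $\phi_z$ is not for $z>0$, so we prove what we need in Appendix~B. Let $\gamma(z)\triangleq(\Pi(\R)-\Re z)/c$ if $\xi$ is a compound Poisson process with drift, and $\gamma(z)\triangleq\infty$ otherwise.

\begin{lemma}\label{lem:G}
The limit \eqref{eq:G} exists, has no zeros, is analytic in $(z,s)$, and satisfies $G_z(s+1)=\phi_z(s)G_z(s)$. Changing $\sigma$ multiplies it by a nonzero factor independent of $s$. For every real $\gamma<\gamma(z)$,
\[
G_z(x+iy)=O(|y|^{-\gamma})\quad\text{as }|y|\to\infty,
\]
locally uniformly in $z$ and $x>\sigma_z$.
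\end{lemma}

None of the results below depends on the choice of $\sigma$.

\section{The Quasi-Stationary Distribution and Its Properties}

We first fix an admissible threshold and derive exact formulae. We then let the threshold grow.

\subsection{Exact Formulae}

By Lemma~\ref{lem:dual}, the mean occupation measure $\varrho$ of $\bar Y^A$ on $(0,A]$ satisfies
\[
\varrho\bigl((r,A]\bigr)=\EV_r[T],\qquad 0\le r<A,
\]
so it is determined by the average run length to false alarm. Under \eqref{eq:LLR} the process $R_t-t$ is a martingale, and Fatou's lemma gives
\begin{equation}\label{eq:ARL}
\EV_r[T]\ge A-r.
\end{equation}
If in addition there are no positive jumps, equality holds and $\varrho$ is Lebesgue measure.

Duality makes the cdf $Q$ an eigenfunction of $\bar Y$; cf.\ Redig and Sau (2018) for finite state spaces. The advantage is that $\bar Y$ regenerates at the single point $A$, whatever the jumps of $\xi$ may be. As in the theory of kernels with an atom (Nummelin, 1984), this leads to a hitting-time formula.

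\begin{theorem}\label{thm:general}
Assume \eqref{eq:H}, and let $A$ be admissible. Then
\begin{equation}\label{eq:general}
Q_A(x)=\EV\bigl[e^{\lambda\tau_x};\tau_x<\infty\bigr],\qquad \tau_x=\inf\Bigl\{t\ge0\colon Ae^{\xi_t}+\int_0^te^{\xi_u}du\le x\Bigr\},
\end{equation}
for all $x$, and $\lambda$ is the unique positive solution of $z\int u_z\,d\varrho=1$.
\end{theorem}
\begin{proof}
Integrating Lemma~\ref{lem:dual} against the continuous law $Q(dr)$ gives
\begin{equation}\label{eq:eigen}
\EV[Q(\bar Y_t^x)]=e^{-\lambda t}Q(x),\qquad x\in\R.
\end{equation}
So $e^{\lambda t}Q(\bar Y_t^x)$ is a right-continuous martingale. Stopping it at $\tau_x\wedge t$ yields
\[
Q(x)=\EV[e^{\lambda\tau_x};\tau_x\le t]+\int_{(\ell,A)}e^{\lambda t}\,\Pr(Y_t^x>r,\,\tau_x>t)\,Q(dr).
\]
In particular $u_\lambda(x)\le1$. By Lemmas~\ref{lem:dual} and~\ref{lem:exist}(c), the integrand is at most $e^{\lambda t}S_r(t)\le C$. By \eqref{eq:finite}, from any point above $r$ the process $Y$ reaches $[A,\infty)$ with probability at least $H(r)>0$. So the integrand is also at most $e^{\lambda t}\Pr(t<\tau_x<\infty)/H(r)$, which tends to zero because $u_\lambda(x)<\infty$. Dominated convergence gives \eqref{eq:general}.

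Finally, $1/\lambda=\int\EV_r[T]\,Q(dr)=\int Q\,d\varrho$, and $z\int u_z\,d\varrho$ is strictly increasing in $z>0$ wherever it is finite.
\end{proof}

We next evaluate \eqref{eq:general} in Case (P). For $\gamma(z)>0$ define
\begin{equation}\label{eq:f}
f_z(x)\triangleq\frac1{2\pi i}\int_{\sigma-i\infty}^{\sigma+i\infty}x^s\,G_z(s)\,\frac{ds}{s}\ \text{ for }x>0,\qquad f_z(x)\triangleq0\ \text{ for }x\le0.
\end{equation}
For $z<0$ we identify $f_z$ by an exponential change of measure, a standard device for exponential functionals (Carmona et al., 1997, 2001). We then continue analytically in $z$, as Bertoin (1997) did for scale functions of L\'evy processes.

\begin{lemma}\label{lem:f}
In Case (P) the following holds.
\begin{enumerate}
\item[(a)] If $\gamma(z)>0$, then $f_z$ is continuous on $\R$ and continuously differentiable on $(\ell,\infty)$. Both $f_z(x)$ and $f_z'(x)$ are analytic in $z$, and $\EV[f_z(Y_t^x)]=e^{-zt}f_z(x)$.
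\item[(b)] Let $A>\ell$. Suppose $z_0>0$, $\gamma(z_0)>0$, and $u_{z_0}(x)<\infty$ for all $x\le A$. Then, for all real $z\le z_0$, we have $f_z(A)\neq0$ and $u_z(x)=f_z(x)/f_z(A)$ for $x\le A$. Moreover, $\eta_A(z)\triangleq f_z'(A)/f_z(A)$ is nonincreasing on $(-\infty,z_0]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix an arbitrarily large $\sigma$ and work in the convex domain $\{z\colon|z|<\kappa(\sigma),\ \gamma(z)>0\}$.

(a) By Lemma~\ref{lem:G}, the integral \eqref{eq:f} converges absolutely and its contour may be moved to any abscissa $\sigma'>\sigma_z$. Hence $f_z$ is continuous, analytic in $z$, and bounded by a multiple of $|x|^{\sigma'}$, locally uniformly in $z$. Mellin inversion gives
\begin{equation}\label{eq:Mellin}
G_z(s)=s\int_0^\infty x^{-s-1}f_z(x)\,dx,\qquad\Re s>\sigma_z.
\end{equation}
If $\gamma(z)=\infty$, we may differentiate \eqref{eq:f} under the integral sign any number of times. Otherwise $\kappa(s)=cs-\Pi(\R)+\int e^{-sy}\Pi(dy)$, and the recurrence for $G_z$ says that
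\[
(cx-1)f_z'(x)=(\Pi(\R)-z)f_z(x)-\int f_z(xe^{-y})\,\Pi(dy)
\]
in the sense of distributions on $(0,\infty)$. The right-hand side is continuous in $x$ and analytic in $z$. This proves the regularity claims.

Now let $z=-\kappa(\theta)$ with $\theta>0$. Let $\Pr^\theta$ be the law with density $e^{-\theta\xi_t-t\kappa(\theta)}$ on paths up to time $t$. Under it $-\xi$ has exponent $\kappa(\theta+\cdot)-\kappa(\theta)$, and still $\xi_t\to-\infty$. Put $g(x)\triangleq\EV^\theta[(x-I_\infty)_+^\theta]$. Since $x-I_\infty=e^{\xi_t}(Y_t^x-I'_\infty)$,
\begin{equation}\label{eq:g}
g(x)=\EV^\theta[e^{\theta\xi_t}g(Y_t^x)]=e^{zt}\,\EV[g(Y_t^x)].
\end{equation}
All negative moments of $I_\infty$ are finite, by Doob's inequality and $I_\infty\ge\inf_{u\le1}e^{\xi_u}$. Taking expectations in
$(I_\infty-I_t)^{-p}-I_\infty^{-p}=p\int_0^te^{\xi_u}(I_\infty-I_u)^{-p-1}du$
gives the well-known recurrence
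\[
p\,\EV^\theta[I_\infty^{-p-1}]=\bigl(\kappa(\theta+p)-\kappa(\theta)\bigr)\,\EV^\theta[I_\infty^{-p}],\qquad p>0.
\]
Therefore the log-convex function
\[
G^*(s)\triangleq\int_0^\infty x^{-s}dg(x)=\frac{\Gamma(\theta+1)\Gamma(s-\theta)}{\Gamma(s)}\,\EV^\theta[I_\infty^{\theta-s}],\qquad s>\theta,
\]
satisfies $G^*(s+1)=\phi_z(s)G^*(s)$. For $s\in[\sigma,\sigma+1]$, log-convexity places $G^*(s+n)/G^*(\sigma+n)$ between $\phi_z(\sigma+n-1)^{s-\sigma}$ and $\phi_z(\sigma+n)^{s-\sigma}$. The ratio of these bounds tends to one. As in the Bohr--Mollerup theorem, it follows that $G^*=G^*(\sigma)G_z$ on this interval, and hence for $\Re s>\sigma_z$. Thus $f_z$ is a positive multiple of $g$, and \eqref{eq:g} proves the last claim of (a) for $z<0$. Both sides of that claim are analytic in $z$, because $(Y_t^x)_+\le|x|e^{-\xi_t}$ has all moments. So it holds throughout the domain.

(b) While positive, $Y$ has no upward jumps, so $Y^x_{\tau_x}=A$ for $x\le A$. For $z<0$, optional stopping of $e^{zt}f_z(Y_t^x)$ gives $f_z(x)=f_z(A)u_z(x)$. This extends to $\Re z<z_0$ by analyticity, and to $z=z_0$ by monotone convergence. If $f_z(A)=0$, then $f_z$ vanishes on $(0,A]$, and \eqref{eq:Mellin} gives $G_z(s)=O(A^{-s})$ as $s\to\infty$. This is impossible, since $G_z(s+1)/G_z(s)\to1/\ell>1/A$. Lastly, $\eta_A(z)=\lim_{x\uparrow A}(1-u_z(x))/(A-x)$, and $u_z(x)$ is nondecreasing in $z$.
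\end{proof}

\begin{theorem}\label{thm:P}
Assume \eqref{eq:H}, let $\xi$ have no negative jumps, and let $A$ be admissible. Then $\gamma(\lambda)>0$ and, with $f_z$ given by \eqref{eq:G} and \eqref{eq:f},
\[
Q_A(x)=\frac{f_\lambda(x)}{f_\lambda(A)},\qquad 0\le x\le A,
\]
where $\lambda$ is the smallest positive solution $z$ of $f_z'(A)=0$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:exist}(d) gives $\gamma(\lambda)>0$. The formula follows from Theorem~\ref{thm:general} and Lemma~\ref{lem:f}(b).

Put $f\triangleq f_\lambda/f_\lambda(A)$. Then $f=Q$ on $(-\infty,A]$, so $f'(A)\ge0$. Suppose $f'(A)>0$, and choose $B>A$ with $f>1$ on $(A,B]$. Since $Y\ge\bar Y$, identity \eqref{eq:eigen} gives $\EV[Q(Y_t^x)]\ge e^{-\lambda t}Q(x)$ for all $x$. By Lemma~\ref{lem:f}(a), $e^{\lambda t}(f-Q)(Y_t^A)$ is then a supermartingale starting from zero. Stop it when $Y^A$ first reaches $B$. The stopped process is nonnegative, and it eventually becomes positive with probability at least $H(A)>0$, because $Y_t^A\to\infty$ on $\{I_\infty<A\}$. This is a contradiction, so $\eta_A(\lambda)=0$.

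If $\eta_A$ had a smaller zero, it would vanish on an interval by monotonicity, and hence on $(-\infty,\lambda]$ by analyticity. But for $z=-\kappa(1)$ the function $f_z$ is a positive multiple of $\EV^1[(x-I_\infty)_+]$, which is convex and vanishes at zero. So $\eta_A(-\kappa(1))\ge1/A$.
\end{proof}

For Brownian motion $\kappa(s)=\mu^2s(s+1)/2$, and Euler's product for $\Gamma$ turns \eqref{eq:G} into
\[
\frac{G_z(s)}{s}\propto\Bigl(\frac{\mu^2}{2}\Bigr)^s\,\frac{\Gamma(s+\frac12+\beta)\Gamma(s+\frac12-\beta)}{\Gamma(s+1)},\qquad\beta=\frac12\sqrt{1-\frac{8z}{\mu^2}}.
\]
The quotient of gamma functions is the Mellin transform of $e^{-v/2}W_{0,\beta}(v)$, whose derivative is $-v^{-1}e^{-v/2}W_{1,\beta}(v)$. So Theorem~\ref{thm:P} reduces to \eqref{eq:Pol} and its eigenvalue equation.

For an example with jumps, let $\xi_t+ct$ be compound Poisson with $\Pi(dy)=p\alpha e^{-\alpha y}dy$, $y>0$, where $\alpha>1$ and $c=p/(\alpha-1)$. Then \eqref{eq:LLR} holds and $\kappa(s)=cs(s+1)/(s+\alpha)$. With $a+b=1+z/c$ and $ab=\alpha z/c$, we get $G_z(s)/s\propto c^s\Gamma(s+a)\Gamma(s+b)/[\Gamma(s+1)\Gamma(s+\alpha)]$. Hence, for $x>1/c$,
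\[
f_z(x)\propto v^a(1-v)^{\delta}\,{}_2F_1(\alpha-b,1-b;1+\delta;1-v),\qquad v=\frac1{cx},\quad\delta=\frac{p-z}{c}.
\]

We turn to Case (N), where $\ell=0$ and every $A>0$ is admissible. For $\Re s>\sigma_z$ put
\begin{equation}\label{eq:J}
J_z(s)\triangleq\frac{1}{2G_z(s+1)}\int_{-\infty}^{\infty}\frac{A^{s+\frac12+iy}\,G_z(s+\frac12+iy)}{(s+\frac12+iy)\cosh(\pi y)}\,dy.
\end{equation}
With $p_k(z)\triangleq\prod_{j=0}^{k-1}(\kappa(j)+z)$ and any integer $n>\sigma_z$, put
\begin{equation}\label{eq:D}
D(z)\triangleq\sum_{k=0}^n\frac{(-A)^kp_k(z)}{k!}-\frac{(-1)^np_{n+1}(z)}{n!}\,J_z(n).
\end{equation}

\begin{theorem}\label{thm:N}
Assume \eqref{eq:H}, let $\xi$ have no positive jumps, and let $A>0$. Then $D$ is an entire function that does not depend on $n$, and $\lambda$ is its smallest positive zero. Moreover, $\int x^s\,Q_A(dx)=\lambda J_\lambda(s)$ for $\Re s>\sigma_\lambda$, and for any $\sigma>\sigma_\lambda$,
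\[
Q_A(x)=1-\frac{\lambda}{2\pi i}\lim_{N\to\infty}\int_{\sigma-iN}^{\sigma+iN}x^{-s}J_\lambda(s)\,\frac{ds}{s},\qquad x>0.
\]
\end{theorem}
\begin{proof}
The process $e^{s\xi_t-t\kappa(s)}$ is a martingale. By the product rule, $R_t^s-\int_0^t(\kappa(s)R_u^s+sR_u^{s-1})\,du$ is therefore a local martingale for $\Re s\ge1$; in this proof superscripts on $R$ are powers. Also $R\le A$ on $[0,T]$ and $R_T=A$. For $0\le z<\lambda$ and any initial law $\nu$ we have $\EV_\nu[e^{zT}]<\infty$, so $U(s)\triangleq\EV_\nu\int_0^Te^{zt}R_t^s\,dt$ satisfies
\[
(\kappa(s)+z)U(s)+sU(s-1)=A^s\,\EV_\nu[e^{zT}]-\int r^s\nu(dr).
\]
This gives two instances of the equation
\begin{equation}\label{eq:diff}
(\kappa(s)+z)\,m(s)+s\,m(s-1)=A^s,\qquad\Re s\ge1.
\end{equation}
\begin{enumerate}
\item[(i)] Taking $\nu=\delta_0$ shows that $m=U/\EV_0[e^{zT}]$ solves \eqref{eq:diff} for $0\le z<\lambda$. Here $1-zm(0)=1/\EV_0[e^{zT}]>0$.
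\item[(ii)] Taking $\nu=Q$ and no exponential weight gives $U(s)=\lambda^{-1}\int r^sQ(dr)$, so $m=U$ solves \eqref{eq:diff} with $z=\lambda$. Here $1-zm(0)=0$.
\end{enumerate}
In both instances $m$ is analytic, and bounded on vertical strips, in $\Re s>0$.

If $X$ is analytic and polynomially bounded on the strip $|\Re w-\Re s|\le\frac12$, integrating $\pi X(w)/\sin\pi(w-s)$ around the strip gives
\begin{equation}\label{eq:strip}
X(s)=\frac12\int_{-\infty}^\infty\frac{X(s+\frac12+iy)+X(s-\frac12+iy)}{\cosh(\pi y)}\,dy.
\end{equation}
By Lemma~\ref{lem:G} this applies to $X(w)=G_z(w+1)m(w)$, for which \eqref{eq:diff} reads $X(w)+X(w-1)=A^wG_z(w)/w$. Hence $m(s)=J_z(s)$ for $\Re s>\sigma_z$. In instance (ii) this is the moment formula, and Mellin inversion gives the continuous cdf $Q$.

Applying \eqref{eq:strip} to $X(w)=A^wG_z(w)/w$ shows that $J_z$ solves \eqref{eq:diff} for $\Re s>\sigma_z+1$ and every $z\in\mathbb{C}$. So \eqref{eq:D} does not depend on $n$, and is entire. Finally, using \eqref{eq:diff} at $s=1,\dots,n$ gives $1-zm(0)=D(z)$ in both instances. Thus $D>0$ on $[0,\lambda)$ and $D(\lambda)=0$.
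\end{proof}

Instance (ii) extends the moment recurrence of Polunchenko (2017a, Theorem 3.2). His unimodality theorem was deduced from the interlacing of zeros of Whittaker functions. The following extension instead applies Theorem~\ref{thm:P} a second time, after a change of measure.

\begin{theorem}\label{thm:unimodal}
Assume \eqref{eq:H}. If $\xi$ has no negative jumps and is not a compound Poisson process with drift, then $Q_A$ is unimodal for every $A>\ell$.
\end{theorem}
\begin{proof}
Let tildes refer to the law $\Pr^1$ from the proof of Lemma~\ref{lem:f}. Under it $\xi$ satisfies the same hypotheses, with the same $\ell$ and with $\tilde\kappa(s)=\kappa(s+1)-\kappa(1)$. Under either law, every threshold above $\ell$ is admissible. Put $w\triangleq\lambda+\kappa(1)$. Then $\tilde\phi_w(s)=\phi_\lambda(s+1)(s+1)/s$, so \eqref{eq:G} gives $\tilde G_w(s)\propto sG_\lambda(s+1)$. Hence the smooth function $q\triangleq f_\lambda'/f_\lambda(A)$, which is the density of $Q$ on $(0,A)$, is a multiple of $\tilde f_w$.

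Let $B\in(\ell,A)$. If $q(B)=0$, then $q'(B)=0$. Suppose $q(B)>0$. The $\Pr^1$-martingale $e^{wt}q(Y_t^x)$, $x\le B$, is nonnegative until $Y^x$ reaches $B$. So, for the threshold $B$, we have $\tilde u_w(x)\le q(x)/q(B)<\infty$. By Lemma~\ref{lem:f}(b) and Theorem~\ref{thm:P}, $\tilde\eta_B$ is nonincreasing up to $\max\{w,\tilde\lambda_B\}$ and vanishes at $\tilde\lambda_B$. Also $q'(B)=q(B)\tilde\eta_B(w)$.

In all cases, then, $q'(B)\ge0$ if $\tilde\lambda_B\ge w$, and $q'(B)\le0$ if $\tilde\lambda_B\le w$. Since $\tilde\lambda_B$ is nonincreasing in $B$, the claim follows.
\end{proof}

\subsection{Large-Threshold Analysis}

Jumps of both signs are now allowed again. Expanding the exponential in \eqref{eq:general} gives
\[
Q_A(x)=\sum_{k=0}^\infty\lambda^ka_k(x),\qquad a_k(x)\triangleq\frac1{k!}\,\EV[\tau_x^k;\tau_x<\infty],
\]
a series of nonnegative terms that converges for every admissible $A$. In Case (P), $a_k(x)$ is the $k$-th Taylor coefficient of $f_z(x)/f_z(A)$ at $z=0$. To approximate $Q_A$ without knowing $\lambda$, define $\lambda^{(n)}>0$ and $Q_A^{(n)}$ by
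\[
\sum_{k=0}^n\bigl(\lambda^{(n)}\bigr)^{k+1}\int a_k\,d\varrho=1,\qquad Q_A^{(n)}(x)\triangleq\sum_{k=0}^n\bigl(\lambda^{(n)}\bigr)^ka_k(x).
\]
The polynomial has nonnegative coefficients, and $\int a_0\,d\varrho>0$ because $a_0$ and $Q$ have the same zeros. So $\lambda^{(n)}$ exists and is unique for every admissible $A$. By Theorem~\ref{thm:general} and monotone convergence, $\lambda^{(n)}\downarrow\lambda$ as $n\to\infty$.

\begin{theorem}\label{thm:asym}
Let $\xi$ be a nonzero L\'evy process satisfying \eqref{eq:LLR}, with $K=-\EV[\xi_1]<\infty$. Put $\varepsilon_A\triangleq\lambda_A\log A/K$. As $A\to\infty$:
\begin{enumerate}
\item[(a)] $\limsup A\lambda_A\le1$, and $A\lambda_A\to1$ if $\xi$ has no positive jumps;
\item[(b)] for every fixed $n\ge0$,
\[
\frac{\lambda^{(n)}}{\lambda_A}=1+O(\varepsilon_A^{n+1})\qquad\text{and}\qquad\sup_{0\le x\le A}\bigl|Q_A(x)-Q_A^{(n)}(x)\bigr|\sim\frac{\varepsilon_A^{n+1}}{(n+1)!};
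\]
\item[(c)] $\sup_x|Q_A(x)-H(x)|=(1+o(1))\,\varepsilon_A+O(1/A)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) By \eqref{eq:finite}, $Q\ge a_0\ge H$. So \eqref{eq:ARL} gives $1/\lambda\ge\int_0^AQ\,dx\ge\int_0^AH\,dx\sim A$. Without positive jumps the first inequality is an equality, whence $1/\lambda\le A$. In particular, $\varepsilon_A\to0$ in all cases.

(b) Put $m_A\triangleq\log A/K$. We first show that, for each $k\ge1$,
\begin{equation}\label{eq:moments}
\sup_x\EV[\tau_x^ke^{\lambda\tau_x};\tau_x<\infty]\sim m_A^k\qquad\text{and}\qquad k!\,\sup_xa_k(x)\sim m_A^k.
\end{equation}
Fix $\delta>0$ and let $t\triangleq(1+\delta)m_A$. On $\{0<Y_t^x<A\}$ we have $|x-I_\infty|\le e^{\xi_t}(A+I'_\infty)$. This bound does not involve $x$, and tends to zero in probability by the law of large numbers. Since $H$ is uniformly continuous, $\pi_A\triangleq\sup_x\Pr(0<Y_t^x<A)\to0$. On $\{jt<\tau_x<\infty\}$ the process $Y^x$ lies in $(0,A)$ at times $t,2t,\dots,jt$, so this event has probability at most $\pi_A^j$. Hence
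\[
\sup_x\EV[\tau_x^ke^{\lambda\tau_x};\tau_x<\infty]\le\sum_{j\ge0}\bigl((j+1)t\bigr)^ke^{(j+1)\lambda t}\pi_A^j=(1+o(1))(1+\delta)^km_A^k.
\]
For the lower bound fix $x>0$. On $\{I_\infty<x\}$ the time $\tau_x$ is finite and $\xi_{\tau_x}\le\log(x/A)$, so $\liminf\tau_x/m_A\ge1$ a.s.\ on that event. By Fatou's lemma, $\liminf k!\,a_k(x)/m_A^k\ge H(x)$. Letting $\delta\to0$ and $x\to\infty$ proves \eqref{eq:moments}.

Put $\Sigma_n\triangleq\sum_{k\le n}\lambda^ka_k$. By Taylor's formula,
\[
\lambda^{n+1}a_{n+1}(x)\le Q(x)-\Sigma_n(x)\le\frac{\lambda^{n+1}}{(n+1)!}\,\EV[\tau_x^{n+1}e^{\lambda\tau_x};\tau_x<\infty],
\]
so $\sup_x(Q-\Sigma_n)\sim\varepsilon_A^{n+1}/(n+1)!$.

It remains to replace $\lambda$ by $\lambda^{(n)}$. Fix an admissible level $b$. We have $\EV_0[T]\le\EV_0[T_b]+\EV_b[T]$ and $1/\lambda\ge Q(b)\EV_b[T]\ge H(b)\EV_b[T]$. So the total mass $\lambda\EV_0[T]$ of $\lambda\varrho$ stays bounded. As $\lambda^{(n)}\ge\lambda$,
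\[
1\ge\frac{\lambda}{\lambda^{(n)}}=\lambda\int Q_A^{(n)}d\varrho\ge\lambda\int\Sigma_n\,d\varrho=1-\lambda\int(Q-\Sigma_n)\,d\varrho=1-O(\varepsilon_A^{n+1}).
\]
This is the first claim. Together with \eqref{eq:moments} it gives $\sup_x|Q_A^{(n)}-\Sigma_n|=O(\varepsilon_A^{n+2})$, and the second claim follows.

(c) The strong Markov property at $\tau_x$ gives $H(x)\ge a_0(x)H(A)$, so $0\le a_0-H\le1-H(A)$. By (b) with $n=0$, it suffices to check the familiar bound $1-H(A)=O(1/A)$. The function $x\mapsto Ax/(A+x)$ is $1$-Lipschitz on $[0,\infty)$. Applying it to $I_\infty=I_1+e^{\xi_1}I'_\infty$ and using $\EV[I_1]=1$, we get
\[
A\,\EV[\Delta(I_\infty/A)]\le1,\qquad\Delta(v)\triangleq\frac{v}{1+v}-\EV\Bigl[\frac{ve^{\xi_1}}{1+ve^{\xi_1}}\Bigr].
\]
The function $\Delta$ is continuous, and positive on $(0,\infty)$ by Jensen's inequality. So $H(2A)-H(A)=O(1/A)$, and summing over dyadic intervals finishes the proof.
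\end{proof}

Without positive jumps, (a) and (c) give $\sup_x|Q_A-H|\sim\log A/(KA)$. For Brownian motion $K=\mu^2/2$, so the rate of Li and Polunchenko (2020) is exact. In that case $\varrho$ is Lebesgue measure, the $a_k$ are iterated integrals of elementary functions, and there are non-asymptotic bounds of every order, for the density $q_A$ as well.

\begin{corollary}
Let $\xi_t=\mu B_t-\mu^2t/2$, so that $H(x)=e^{-2/(\mu^2x)}$. Define
\[
\mathscr{K}g(x)\triangleq\int_x^A\frac{2}{\mu^2y^2H(y)}\int_0^yH(v)g(v)\,dv\,dy,\qquad d\triangleq\frac{2}{\mu^2}\,e^{2/(\mu^2A)}\,\mathrm{E}_1\Bigl(\frac{2}{\mu^2A}\Bigr),
\]
where $\mathrm{E}_1$ is the exponential integral. Then $a_k=H\cdot(\mathscr{K}^k1)/H(A)$. If $\lambda d<1$, which is true for all large $A$, then for all $n\ge0$ and $x\in(0,A]$,
\[
0\le Q_A(x)-\Sigma_n(x)\le\delta_nH(x),\qquad
\Bigl|q_A(x)-\frac{2}{\mu^2x^2}\Bigl(\Sigma_n(x)-\lambda\int_0^x\Sigma_n\,dy\Bigr)\Bigr|\le\lambda A\,\delta_nH'(x),
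\]
where $\Sigma_n=\sum_{k\le n}\lambda^ka_k$ and $\delta_n\triangleq(\lambda d)^{n+1}/[H(A)(1-\lambda d)]$.
\end{corollary}
\begin{proof}
Inserting the recurrence for $G_z$ into \eqref{eq:f} gives
\begin{equation}\label{eq:flux}
\frac{\mu^2}{2}x^2u_z'(x)=u_z(x)-z\int_0^xu_z(y)\,dy,\qquad 0\le z\le\lambda;
\end{equation}
for $z=\lambda$ this is formula (17) of Banerjee and Polunchenko (2023). Since $u_z(A)=1$, it integrates to $u_z/H=1/H(A)+z\mathscr{K}(u_z/H)$. Comparing powers of $z$ gives $a_k$. The operator $\mathscr{K}$ is positive, and direct integration shows $\sup\mathscr{K}1=\mathscr{K}1(0+)=d=O(\log A)$. So $a_k\le d^kH/H(A)$, which yields the first bound. By \eqref{eq:flux}, the error in the density is $2/(\mu^2x^2)$ times the difference of $(Q-\Sigma_n)(x)$ and $\lambda\int_0^x(Q-\Sigma_n)\,dy$. As $\lambda A\ge1$, both lie in $[0,\lambda A\delta_nH(x)]$.
\end{proof}

\section{Concluding Remarks}

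The Whittaker formula \eqref{eq:Pol} is the Brownian member of a family of formulae that covers L\'evy log-likelihood ratios with one-sided jumps. The first-passage representation behind it holds for jumps of both signs, and yields approximations of every order. Two questions are left open. We have no special-function formula when the jumps are two-sided. We have also not proved unimodality when $\xi$ has negative jumps or is a compound Poisson process with drift.

\appendix

\section{Proof of Lemma~\ref{lem:exist}}

We use the following result of Champagnat and Villemonais (2016, Theorems 1.1 and 2.1). Suppose a Markov process is absorbed at a time $T$, with $T<\infty$ a.s.\ and $\Pr_r(T>t)>0$ for all states $r$ and all $t$. Suppose that, for some probability measure $\nu$ and some $t_0,c_1,c_2>0$,
\[
\text{(A1)}\quad\Pr_r(R_{t_0}\in\cdot\mid T>t_0)\ge c_1\nu,\qquad\qquad\text{(A2)}\quad\Pr_\nu(T>t)\ge c_2\Pr_r(T>t),
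\]
for all $r$ and $t$. Then assertion (a) of Lemma~\ref{lem:exist} holds, and $\Pr_Q(T>t)=e^{-\lambda t}$ for some $\lambda\in(0,\infty)$.

\medskip\noindent\emph{Step 1: positive correlation.} Split $[0,t]$ into $2^n$ equal parts, with increments $\Delta_j$ of $\xi$, and consider the recursion $x_j=(x_{j-1}+2^{-n}t)e^{\Delta_j}$, $x_0=r$. It exhibits $(\xi_t,R_t^r,\sup_{u\le t}R_u^r)$ as an a.s.\ limit of nondecreasing functions of independent variables. This vector is therefore associated (Esary et al., 1967), so decreasing events are nonnegatively correlated. In particular,
\begin{equation}\label{eq:FKG}
\Pr_r(R_t\le b,\,T>t)\ge\Pr(R_t^r\le b)\,S_r(t).
\end{equation}

\noindent\emph{Step 2: supports.} We have $R_t^0\ge R_1^0e^{\xi_t-\xi_1}$ for $t\ge1$, and $-\xi$ is not a subordinator. So for every $A$ there is $t$ with $\Pr(R_t^0\ge A)>0$. Hence $I_\infty$ is unbounded, and $S_r(nt)\le\Pr(R_t^0<A)^n\to0$.

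Suppose $H$ has atoms, and let $y$ belong to the finite set of its heaviest atoms. Since $H(\{y\})=\EV[H(\{Y_n^y\})]$, each $Y_n^y$ lies in this set a.s. Then $y-I_n=e^{\xi_n}Y_n^y\to0$, so $I_\infty=y$ a.s., a contradiction. Thus $H$ is continuous.

If $\ell=0$, each $\xi_t$, $t>0$, is unbounded below (Sato, 1999, Theorem 24.7). For $r,b>0$ and small $t>0$, the events $\{R_t^0\le b/2\}$ and $\{re^{\xi_t}\le b/2\}$ have positive probability, so $\Pr(R_t^r\le b)>0$ by Step~1. Taking $b=r<A$ and $t$ so small that $S_r(t)>0$, we get from \eqref{eq:FKG} that $S_r(nt)\ge\Pr_r(R_t\le r,\,T>t)^n>0$.

If $\ell>0$, then
\begin{equation}\label{eq:sub}
\ell(1-e^{-t/\ell})\le R_t^r\le e^{\zeta_t}\bigl(\ell+(r-\ell)e^{-t/\ell}\bigr),
\end{equation}
and $\Pr(\zeta_t<\epsilon)>0$ for all $t,\epsilon>0$. So again $S_r(t)>0$ for all $t$, and $\Pr(R_t^r\le b)>0$ for any $r\ge0$, $b>\ell$ and large $t$.

In both cases, for $b>\ell$, large $r$ and suitable $t$, we get $H(b)\ge H(r)\Pr(R_t^r\le b)>0$. For $r<A$ we have $\Pr(R_u^r\le b)\ge\Pr(V_u\le b)\to H(b)$. By \eqref{eq:FKG}, each $b\in(\ell,A)$ therefore admits $t_b$ such that, for $u\ge t_b$, $r<A$ and $t\ge0$,
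\begin{equation}\label{eq:return}
\Pr_r(R_u\le b,\,T>u)\ge\tfrac12H(b)S_r(u),\qquad\text{hence}\qquad S_r(u+t)\ge\tfrac12H(b)S_r(u)S_b(t).
\end{equation}

\noindent\emph{Step 3: condition (A2).} We follow the pattern that Champagnat and Villemonais (2016, Section 4.1) use for birth-and-death processes. By \eqref{eq:return}, $\rho\triangleq\limsup_{t\to\infty}(-t^{-1}\log S_b(t))$ is finite and does not depend on $b\in(\ell,A)$.

We claim that $\rho<\Pi(\R)$ if $\ell>0$. Only finite $\Pi$ needs attention. By admissibility there are $y_0$ and $b>\ell$ with $\Pi((0,y_0])>0$ and $be^{y_0}<A$. Consider the paths from $b$ that have either no jump in $[0,t]$, or exactly one, occurring in $[0,1]$ and of size at most $y_0$. For large $t$ they survive and end below $b$. Hence $S_b(nt)\ge[e^{-t\Pi(\R)}(1+\Pi((0,y_0]))]^n$, which proves the claim.

Next, there are $\rho'>\rho$ and $b\in(\ell,A)$ with $\EV_0[e^{\rho'T_b}]<\infty$. If $\ell=0$, use $\Pr_0(T_b>n)\le\Pr(R_1^0<b)^n$ and take $b$ small. If $\ell>0$, choose $\epsilon>0$ and $\rho'$ with $\rho<\rho'<\Pi((\epsilon,\infty))$, and take $b<\ell e^\epsilon$. By \eqref{eq:sub}, after a deterministic time any jump larger than $\epsilon$ carries the statistic above $b$.

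By \eqref{eq:return} with $r=b$, we have $S_b(v)\le Ce^{\rho'u}S_b(v+u)$ for all $v\ge0$ and all large $u$. By monotonicity this extends to all $u\ge0$, with a larger $C$. The strong Markov property now gives
\[
S_0(t)\le\EV_0\bigl[S_b(t-T_b\wedge t)\bigr]\le C\,\EV_0[e^{\rho'T_b}]\,S_b(t).
\]
Combining this with \eqref{eq:return}, we obtain $c'>0$ such that
\begin{equation}\label{eq:Harnack}
S_r(t)\ge S_r(t_b+t)\ge c'S_r(t_b)\,S_0(t),\qquad r<A,\ t\ge0.
\end{equation}
So (A2) holds for every probability measure $\nu$ on $[0,A)$.

\medskip\noindent\emph{Step 4: condition (A1).} We claim that there are $t_1,\delta,c''>0$ and a uniform law $\nu$ on an interval such that
\begin{equation}\label{eq:minor}
\Pr_r(R_{t_1}\in\cdot\,,\,T>t_1)\ge c''\nu\qquad\text{for }r\ge0,\ |r-\ell|\le\delta.
\end{equation}
Suppose $\Pi\neq0$. Choose a compact $F\subset\R\setminus\{0\}$ with $\Pi(F)>0$ and $\ell e^y<A$ for $y\in F$. Let $\xi^\circ$ be $\xi$ with its jumps of size in $F$ removed. Let $\Omega_0$ be the event that $\sup_{u\le t_1}|\xi_u^\circ|\le\epsilon$ and exactly one jump was removed from $[0,t_1]$; call its size $y$ and its time $U$. For small $\epsilon$ and $t_1$, this event has positive probability and implies $T>t_1$ for all $r\le\ell+\epsilon$. On it,
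\[
R_{t_1}^r=re^{\xi^\circ_{t_1}+y}+\int_0^{t_1}e^{\xi^\circ_{t_1}-\xi^\circ_v}dv+(e^y-1)\int_0^Ue^{\xi^\circ_{t_1}-\xi^\circ_v}dv.
\]
Given $(\xi^\circ,y)$, the time $U$ is uniform. The right-hand side is monotone in $U$, with slope bounded in absolute value between two positive constants. So the conditional law of $R_{t_1}^\ell$ dominates a fixed multiple of Lebesgue measure on a random interval of fixed length $4h>0$. For some integer $j$, this interval contains $[jh,(j+3)h]$ with positive probability. For small $\delta$, replacing $\ell$ by $r$ translates the conditional law by at most $h$. This proves \eqref{eq:minor} with $\nu$ uniform on $[(j+1)h,(j+2)h]$.

If $\Pi=0$, write $\xi_u=\xi_u^\circ+U\sin(\pi u/t_1)$ on $[0,t_1]$, where $U$ is Gaussian and independent of $\xi^\circ$. The same argument then applies on the event $\{\sup_{u\le t_1}|\xi^\circ_u|\le\epsilon,\ |U|\le\epsilon\}$.

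Take $\delta<A-\ell$. By \eqref{eq:return}, and by \eqref{eq:sub} if $\ell>0$, for a fixed large $u$ we have
$\Pr_r(|R_u-\ell|\le\delta,\,T>u)\ge\frac12H(\ell+\delta)S_r(u+t_1)$ for all $r<A$. Together with \eqref{eq:minor}, this gives (A1) with $t_0=u+t_1$.

\medskip\noindent\emph{Step 5: conclusion.} Part (a) now follows from the quoted result. Integrating \eqref{eq:Harnack} against $Q$ gives (c) and $\lambda=\rho$, hence also (d). For (b), fix $y$. Since $I_t$ is strictly increasing, $\Pr(R_t^0=y)=\Pr(I_t=y)=0$ for all but countably many $t$. By (a), $Q(\{y\})=0$. Lastly, $Q([0,\ell))=0$ by \eqref{eq:sub}.\qed

\section{Proof of Lemma~\ref{lem:G}}

Write $\kappa(s)=\frac12v^2s^2+\beta_0s+\int_0^\infty(e^{-sy}-1+sy\mathbf{1}_{\{y\le1\}})\,\Pi_*(dy)$, where $\Pi_*$ is the L\'evy measure of the absolute jump sizes. For $\theta\ge0$ and $\Re s>0$,
\[
b_\theta(s)\triangleq\frac{\kappa(s)-\kappa(\theta)}{s-\theta}=\frac{v^2}{2}(s+\theta)+\beta_0+\int_0^\infty\Bigl(y\mathbf{1}_{\{y\le1\}}-\int_0^ye^{-su-\theta(y-u)}du\Bigr)\Pi_*(dy).
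\]
Hence $\Re b_\theta(s)\ge b_\theta(\Re s)$, and $|c-b_\theta(s)|\le c-b_\theta(\Re s)$ if $c<\infty$. In all cases $1/b_\theta(s)\to1/c$ as $\Re s\to\infty$, uniformly in $\Im s$.

Taking $\theta=0$ shows that $\Re b_0(s)>0$ and $|\kappa(s)|\ge\kappa(\Re s)>|z|$ for $\Re s>\sigma_z$. So
\[
\Lambda(s)\triangleq\log b_0(s)+\log\bigl(1+z/\kappa(s)\bigr),
\]
with principal branches, is an analytic logarithm of $\phi_z$ in this half-plane, and $|\Im\Lambda|\le\pi$. By the Schwarz integral formula, $\Lambda'(s)=O(1/\Re s)$ and $\Lambda''(s)=O(1/(\Re s)^2)$ as $\Re s\to\infty$. Passing from $n$ to $n+1$ in \eqref{eq:G} changes the logarithm by
\[
(s-\sigma)[\Lambda(\sigma+n+1)-\Lambda(\sigma+n)]-[\Lambda(s+n)-\Lambda(\sigma+n)]=O(n^{-2}),
\]
locally uniformly in $(z,s)$. Thus $G_z$ exists, is analytic, and has no zeros. The recurrence and the effect of changing $\sigma$ follow from \eqref{eq:G}, because $\Lambda(s+n)-\Lambda(\sigma+n)\to0$.

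Let $s=x+iy$. Since $\Im\Lambda(\sigma+n)\to0$,
\[
|G_z(s)/G_z(x)|=\prod_{k\ge0}|\phi_z(x+k)/\phi_z(s+k)|.
\]
Each factor is bounded in $y$ by the estimates above, so finitely many of them may be ignored. Fix $\theta>0$ and factor
\[
\phi_z(s)=b_\theta(s)(1+\omega(s)),\qquad\omega(s)\triangleq\frac1s\Bigl(\frac{z+\kappa(\theta)}{b_\theta(s)}-\theta\Bigr).
\]
As $\Re s\to\infty$, we have $s\,\omega(s)\to\chi_\theta\triangleq(z+\kappa(\theta))/c-\theta$ uniformly in $\Im s$. By Cauchy's estimate, $\omega'(s)=O((\Re s)^{-2})$. For $k\ge k_0$ with $k_0$ large, $|b_\theta(s+k)|\ge b_\theta(x+k)>0$, and therefore
\[
\log|G_z(s)|\le O(1)+\sum_{k\ge k_0}\Re\bigl[\omega(x+k)-\omega(s+k)\bigr].
\]
The terms with $k>|y|$ are $O(|y|/k^2)$ and add up to $O(1)$. For $k\le|y|$, the terms $\omega(s+k)$ are $O(1/|y|)$ and also add up to $O(1)$, while the terms $\Re\omega(x+k)$ add up to $(\Re\chi_\theta+o(1))\log|y|$. Thus $|G_z(s)|\le|y|^{\Re\chi_\theta+o(1)}$, locally uniformly in $z$ and $x$.

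If $c=\infty$, then $\chi_\theta=-\theta$. If $c<\infty$, then $\chi_\theta=\bigl(z-\int(1-e^{-\theta u})\,\Pi_*(du)\bigr)/c$. In both cases $\Re\chi_\theta\to-\gamma(z)$ as $\theta\to\infty$, which proves the lemma.\qed

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Banerjee, S. and Polunchenko, A. S. (2023). More on the quasi-stationary distribution of the Shiryaev--Roberts diffusion. arXiv:2310.19769.

Bertoin, J. (1997). Exponential decay and ergodicity of completely asymmetric L\'evy processes in a finite interval. \emph{Ann. Appl. Probab.} 7, 156--169.

Bertoin, J. and Yor, M. (2005). Exponential functionals of L\'evy processes. \emph{Probab. Surveys} 2, 191--212.

Carmona, P., Petit, F., and Yor, M. (1997). On the distribution and asymptotic results for exponential functionals of L\'evy processes. In \emph{Exponential Functionals and Principal Values Related to Brownian Motion}, Bibl. Rev. Mat. Iberoamericana.

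Carmona, P., Petit, F., and Yor, M. (2001). Exponential functionals of L\'evy processes. In \emph{L\'evy Processes: Theory and Applications}, Birkh\"auser.

Champagnat, N. and Villemonais, D. (2016). Exponential convergence to quasi-stationary distribution and $Q$-process. \emph{Probab. Theory Related Fields} 164, 243--283.

Esary, J. D., Proschan, F., and Walkup, D. W. (1967). Association of random variables, with applications. \emph{Ann. Math. Statist.} 38, 1466--1474.

Li, K. and Polunchenko, A. S. (2020). On the convergence rate of the quasi- to stationary distribution for the Shiryaev--Roberts diffusion. \emph{Sequential Anal.} 39; arXiv:1907.02676.

Li, K., Polunchenko, A. S., and Pepelyshev, A. (2019). Analytic evaluation of the fractional moments for the quasi-stationary distribution of the Shiryaev martingale on an interval. \emph{Comm. Statist. Simulation Comput.}

Moustakides, G. V., Polunchenko, A. S., and Tartakovsky, A. G. (2011). A numerical approach to performance analysis of quickest change-point detection procedures. \emph{Statist. Sinica} 21, 571--596.

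Noba, K. and Yamato, K. (2023). Analytic property of generalized scale functions for standard processes with no negative jumps and its application to quasi-stationary distributions. arXiv:2308.09935.

Nummelin, E. (1984). \emph{General Irreducible Markov Chains and Non-Negative Operators}. Cambridge University Press.

Patie, P. and Savov, M. (2018). Bernstein-gamma functions and exponential functionals of L\'evy processes. \emph{Electron. J. Probab.} 23; arXiv:1604.05960.

Pollak, M. (1985). Optimal detection of a change in distribution. \emph{Ann. Statist.} 13, 206--227.

Polunchenko, A. S. (2017a). On the quasi-stationary distribution of the Shiryaev--Roberts diffusion. \emph{Sequential Anal.} 36; arXiv:1606.06658.

Polunchenko, A. S. (2017b). Asymptotic near-minimaxity of the randomized Shiryaev--Roberts--Pollak change-point detection procedure in continuous time. \emph{Theory Probab. Appl.}; arXiv:1607.03294.

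Polunchenko, A. S. and Pepelyshev, A. (2018). Analytic moment and Laplace transform formulae for the quasi-stationary distribution of the Shiryaev diffusion on an interval. arXiv:1805.07580.

Redig, F. and Sau, F. (2018). Stochastic duality and eigenfunctions. arXiv:1805.01318.

Roberts, S. W. (1966). A comparison of some control chart procedures. \emph{Technometrics} 8, 411--430.

Sato, K. (1999). \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press.

Shiryaev, A. N. (1963). On optimum methods in quickest detection problems. \emph{Theory Probab. Appl.} 8, 22--46.

Siegmund, D. (1976). The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes. \emph{Ann. Probab.} 4, 914--924.

Webster, R. (1997). Log-convex solutions to the functional equation $f(x+1)=g(x)f(x)$: $\Gamma$-type functions. \emph{J. Math. Anal. Appl.} 209, 605--623.

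Yamato, K. (2024). Entrance boundary for standard processes with no negative jumps and its application to exponential convergence to the Yaglom limit. arXiv:2410.15447.

}

\end{document}
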